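\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Soh}{\mathring{S}_h}
\newcommand{\bA}{{\bf A}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bM}{{\bf M}}
\begin{document}
\title{A Newton-Type Iteration with a Parameter-Independent Convergence Rate for a Mass-Lumped Cahn-Hilliard Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We construct an iteration for the nonlinear system in the convex splitting scheme for the Cahn-Hilliard equation with the quartic potential. Each step is one exact linear solve with the Jacobian, in which $\phi^2$ is replaced by $\max(\phi^2,r^2)$. For mass-lumped linear elements whose stiffness matrix has nonpositive off-diagonal entries, the iteration converges geometrically for all data. The rate is an absolute constant, independent of the mesh, the time step size and the interfacial width $\eps$. The proof rests on a maximum principle for the modified Jacobian. For exact integration on quasi-uniform meshes we obtain a polylogarithmic number of linear solves that does not depend on $\eps$. In contrast, for a fixed time step size, Newton's iteration started from the previous time level can require order $\eps^{-1/2}/|\ln\eps|$ steps, however it is damped.
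\end{abstract}

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. The Cahn-Hilliard energy \cite{CH} of a concentration $\phi$ is
\[
 \int_\Omega\Big(\frac{1}{4\eps}(\phi^2-1)^2+\frac\eps2|\nabla\phi|^2\Big)dx,
\]
where $\eps>0$ measures the width of the layers between the phases $\phi=\pm1$. Its mass conserving gradient flow is
\begin{equation}\label{eq:CH}
 \partial_t\phi=\eps\Delta\mu,\qquad \mu=\eps^{-1}(\phi^3-\phi)-\eps\Delta\phi,
\end{equation}
with homogeneous Neumann conditions for $\phi$ and $\mu$.

The convex splitting scheme \cite{Eyre,DFW} for \eqref{eq:CH} is uniquely solvable for every mesh size $h$, time step size $\tau$ and width $\eps$. The price is a nonlinear system at each time step, and one would like a solver whose convergence is equally insensitive to the three parameters.

Multigrid methods and block preconditioners for Cahn-Hilliard systems can be found in \cite{KKL,KW,Boy,BSB}. Our starting point is the solver of Brenner, Diegel and Sung \cite{BDS} (cf.\ also \cite{BDS2}), which combines Newton's iteration with a preconditioned minimal residual algorithm. They analyzed the model matrix obtained from the Jacobian by replacing $\phi^2$ with $1$, and showed that the moduli of its preconditioned eigenvalues lie between $c\max(\tau^{1/2},\eps)$ and $C$. They studied the outer iteration only numerically.

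For nonlinear systems of this kind, global convergence is known for Schur-Newton methods \cite{GK}. Mesh independent rates are known for preconditioned steepest descent \cite{FSWW} and for an alternating direction method \cite{JL}, with constants that involve the interfacial parameter. The general algorithm for $\ell_4$ minimization in \cite{AKPS} uses about $n^{1/5}$ linear solves for $n$ unknowns. We are not aware of a geometric rate that is uniform in both $h$ and $\eps$. The obstacle is that the coefficient $3\phi^2$ can vanish on arbitrary sets, while the rest of the problem supplies a convexity of size only $\eps\tau^{-1/2}$.

Our goal is to remove this obstacle. We count exact linear solves and prove three results.
\begin{itemize}
\item Suppose that mass lumping is used and that the stiffness matrix has nonpositive off-diagonal entries. We give an iteration, with one linear solve per step, whose root mean square error after $j$ steps is at most $60\rho\,e^{-j/2000}$ for all $h$, $\tau$ and $\eps$ (Theorem~\ref{thm:Main}). Here $\rho$ depends only on the maximum norm of the previous time level, and $\rho\le3$ if that norm is at most $1$.
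\item For the exactly integrated scheme of \cite{BDS} on quasi-uniform meshes, with bounded data and $h,\tau,\eps\le1$, an error $\delta$ in $L^4(\Omega)$ is reached after $O(\ln^2(h\tau\delta)^{-1})$ linear solves, uniformly in $\eps$ (Theorem~\ref{thm:Exact}).
\item For either scheme on quasi-uniform meshes, with $\tau$ fixed and $h\le\eps$ small, there are bounded data for which Newton's iteration needs at least $c\,\eps^{-1/2}/|\ln\eps|$ steps to reach a fixed accuracy. The initial guess is the previous time level, and the step lengths in $[0,1]$ are arbitrary (Theorem~\ref{thm:Lower}).
\end{itemize}

The iteration is a continuation that starts from a constant coefficient matrix like the model matrix of \cite{BDS}. Its analysis uses the fact that a Jacobian whose coefficient is at least $2\eps\tau^{-1/2}$ becomes an M-matrix after a change of variables at each node. This yields a norm for the residual in which the region of convergence of a Newton step has a size independent of all parameters.

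Several ingredients have precedents. Maximum principles obtained by factorizing a noncooperative system, or by making it cooperative, go back to work on FitzHugh-Nagumo systems \cite{dFM,MM}. Degenerate coefficients are cut off in the relaxed Ka\v canov iteration \cite{DFTW}. Following a path with one Newton step per parameter value is standard for interior point methods \cite{NN}, and Hessians that are stable under perturbations in the maximum norm are exploited in \cite{Bach,CMTV}. Lemmas~\ref{lem:Square} and \ref{lem:Step} are discrete relatives of estimates for BMO martingales \cite{Kaz}. The outer loop in Section~\ref{sec:Exact} is the iterative refinement of \cite{AKPS}.

The discrete problem is set up in Section~\ref{sec:MFEM}, and the iteration is constructed and analyzed in Section~\ref{sec:Solver}. Exact integration is treated in Section~\ref{sec:Exact} and Newton's iteration in Section~\ref{sec:Lower}. Section~\ref{sec:Conclusions} contains concluding remarks.

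\section{A Mixed Finite Element Method}\label{sec:MFEM}
Let $S_h$ be the space of continuous piecewise linear functions on a simplicial mesh $\mathcal T_h$ of $\Omega$, let $\Soh$ be its subspace of functions with zero mean, and let $I_h$ be the nodal interpolation operator. We write $a(u,v)=(\nabla u,\nabla v)$. The symbol $(u,v)_*$ stands either for the $L^2$ inner product $(u,v)$ (exact integration) or for $\int_\Omega I_h(uv)\,dx$ (mass lumping).

In terms of $w=\eps\mu$, one time step reads as follows: Given $\phi_h^{m-1}\in S_h$, find $\phi_h^m,w_h^m\in S_h$ such that
\begin{subequations}\label{eq:Scheme}
\begin{alignat}{2}
 (\phi_h^m,\nu)_*+\tau a(w_h^m,\nu)&=(\phi_h^{m-1},\nu)_*&\quad&\forall\,\nu\in S_h,\label{eq:SchemeA}\\
 \eps^2a(\phi_h^m,\psi)+\big((\phi_h^m)^3-w_h^m,\psi\big)_*&=(\phi_h^{m-1},\psi)_*&&\forall\,\psi\in S_h.
\end{alignat}
\end{subequations}
With exact integration this is the scheme in \cite{BDS}.

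\begin{rem}\label{rem:Convex}
For $v\in\Soh$ let $\|v\|_{-1,*}$ be the supremum of $(v,\psi)_*/\|\nabla\psi\|_{L^2}$ over nonconstant $\psi\in S_h$. The system \eqref{eq:Scheme} is the optimality condition on $\phi_h^{m-1}+\Soh$ for the strictly convex functional $\Phi(v)=G(v)+\frac14(v^4,1)_*$, where
\[
 G(v)=\frac{\eps^2}2a(v,v)+\frac1{2\tau}\|v-\phi_h^{m-1}\|_{-1,*}^2-(\phi_h^{m-1},v)_*.
\]
Hence it has a unique solution. The same is true if the cube is replaced by a continuous increasing function, which may depend on the node in the lumped case.
\end{rem}

In the rest of this section and in Section~\ref{sec:Solver} we use mass lumping and identify $S_h$ with $\R^n$. Products, absolute values and inequalities of vectors are understood componentwise. Let $\bM$ be the diagonal mass matrix, $\bK$ the stiffness matrix and $\bA=\bM^{-1}\bK$. We assume that
\begin{equation}\label{eq:Sign}
 \bK(i,k)\le0\qquad\text{for }i\ne k.
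\end{equation}
This holds on every nonobtuse mesh. Since the row sums of $\bK$ vanish, it means that
\begin{equation}\label{eq:Graph}
 (\bA v)_i=\sum_k a_{ik}(v_i-v_k)\qquad\text{with }a_{ik}\ge0.
\end{equation}
We will use only \eqref{eq:Graph}, the symmetry of $\bK$, and the fact that its kernel consists of the constants. No shape regularity is needed, and the standard finite difference and two-point finite volume schemes are also covered.

We consider the slightly more general system
\begin{equation}\label{eq:P}
 \phi+\tau\bA w=f,\qquad \eps^2\bA\phi+\gamma\phi+\phi^3-w=b,
\end{equation}
where $f,b,\gamma\in\R^n$, $\gamma\ge0$, and either $\gamma=0$ or $f=0$. The time step \eqref{eq:Scheme} is the case $\gamma=0$, $f=b=\phi_h^{m-1}$. The case $f=0$ is needed in Section~\ref{sec:Exact}.

Errors are measured in the maximum norm $\|\cdot\|_\infty$, in the norm $\|\cdot\|$ of the inner product $\langle u,v\rangle=|\Omega|^{-1}u^t\bM v$, and in the seminorm
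\[
 |(e,\nu)|_E^2=\eps^2\langle\bA e,e\rangle+\tau\langle\bA\nu,\nu\rangle.
\]
Note that $|\Omega|^{-1/2}\|v\|_{L^2}\le\|v\|\le\|v\|_\infty$.

\section{A Robust Nonlinear Iteration}\label{sec:Solver}
All the linear systems in this section have the form
\begin{equation}\label{eq:Lin}
 e+\tau\bA\nu=\hat g,\qquad \eps^2\bA e+Ve-\nu=g,
\end{equation}
with a coefficient $V\in\R^n$. When $\gamma=0$, the Jacobian of \eqref{eq:P} has $V=3\phi^2$. Up to scaling and the treatment of the mean value, the lumped version of the model matrix in \cite{BDS} has $V=3$. To pass from one to the other we define, for $r>0$,
\[
 \beta_r(t)=\int_0^t3\max(x^2,r^2)\,dx,\qquad \chi_r(t)=\beta_r(t)-t^3.
\]
For $r'\le r$ we have
\begin{equation}\label{eq:Chi}
 |\chi_r|\le2r^3,\qquad 0\le\chi_r'\le3r^2,\qquad |\beta_r-\beta_{r'}|\le2\big(r^3-(r')^3\big).
\end{equation}
Moreover, if $\omega=\max(|t|,r)$ and $|x|\le r/3$, then
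\begin{equation}\label{eq:Taylor}
 |\beta_r'(t+x)-\beta_r'(t)|\le7\omega|x|,\qquad
 |\beta_r(t+x)-\beta_r(t)-\beta_r'(t)x|\le\tfrac72\omega x^2.
\end{equation}

The iteration follows the solutions $(u,z)$ of the problems
\begin{equation}\label{eq:Prs}
 u+\tau\bA z=f,\qquad \eps^2\bA u+\gamma u+\beta_r(u)-z=b+s,
\end{equation}
which depend on a level $r$ and a shift $s\in\R^n$. For every $r$, the solution $(\phi,w)$ of \eqref{eq:P} solves \eqref{eq:Prs} with $s=\chi_r(\phi)$. Let
\begin{equation}\label{eq:Scales}
 r_*=(\eps^2/\tau)^{1/4},\qquad
 \rho=\max\big(3\|f\|_\infty,(2\|b\|_\infty)^{1/3}\big),\qquad r_0=\max(\rho,r_*).
\end{equation}

\medskip\noindent{\bf The iteration.}
Set $s_0=0$, and let $(\phi_0,w_0)$ solve \eqref{eq:Lin} with $V=\gamma+3r_0^2$ and $(\hat g,g)=(f,b)$. For $j=0,1,\ldots$ do the following.
\begin{enumerate}
\item Compute the residual $g_j=b+s_j+w_j-\eps^2\bA\phi_j-\gamma\phi_j-\beta_{r_j}(\phi_j)$.
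\item Solve \eqref{eq:Lin} with $V=\gamma+3\max(\phi_j^2,r_j^2)$ and $(\hat g,g)=(0,g_j)$. Set $(\phi_{j+1},w_{j+1})=(\phi_j+e,w_j+\nu)$.
\item If $r_j>r_*$, set $r_{j+1}=\max(\frac{599}{600}r_j,r_*)$ and $s_{j+1}=0$. Otherwise set $r_{j+1}=r_*$ and
\[
 s_{j+1}=(1-\theta)s_j+\theta\chi_{r_*}(\phi_{j+1}),\qquad\theta=\tfrac1{400}.
\]
\end{enumerate}
Thus each step is one Newton step for \eqref{eq:Prs}, followed by a change of either the level or the shift. All iterates satisfy the first equation of \eqref{eq:P}, and $\|s_j\|_\infty\le2r_j^3$.

The analysis begins with a maximum principle. It requires no upper bound and no regularity of $V$.

\begin{thm}\label{thm:MP}
Assume \eqref{eq:Sign}. Let $\sigma>0$ and $\tilde V=V-\sigma-\eps^2/(\tau\sigma)\ge0$. In the variables $p=-\nu/\sigma$ and $y=e-\nu/\sigma$, the system \eqref{eq:Lin} becomes
\begin{equation}\label{eq:Coop}
 \bL\begin{bmatrix}p\\y\end{bmatrix}:=
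 \begin{bmatrix}\tau\sigma\bA p+p-y\\ \eps^2\bA y+\sigma y+\tilde V(y-p)\end{bmatrix}
 =\begin{bmatrix}-\hat g\\ g-\eps^2(\tau\sigma)^{-1}\hat g\end{bmatrix}.
\end{equation}
The matrix $\bL$ is invertible and $\bL^{-1}$ has nonnegative entries. If $\hat g=0$, then
\begin{equation}\label{eq:MP}
 \|(p,y)\|_\infty\le\sigma^{-1}\|g\|_\infty,\qquad
 \|\nu\|_\infty\le\|g\|_\infty,\qquad \|e\|_\infty\le2\sigma^{-1}\|g\|_\infty.
\end{equation}
\end{thm}
\begin{proof}
We have $e=y-p$ and $\nu=-\sigma p$, so the first equation of \eqref{eq:Lin} is the first row of \eqref{eq:Coop}. The second equation reads
\[
 \eps^2\bA y-\eps^2\bA p+V(y-p)+\sigma p=g.
\]
Substituting $\bA p=(\tau\sigma)^{-1}(y-p-\hat g)$ gives the second row.

Suppose that $\bL(p,y)\ge0$. At a node where $p$ is minimal we have $\bA p\le0$ by \eqref{eq:Graph}, and hence $p\ge y$ there. Therefore $\min p\ge\min y$. At a node where $y$ is minimal we then have $\bA y\le0$ and $y-p\le0$, and hence $\sigma y\ge0$. It follows that $(p,y)\ge0$. This proves that $\bL$ is injective and that $\bL^{-1}\ge0$. Finally \eqref{eq:MP} follows from $\bL(1,1)=(0,\sigma)$.
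\end{proof}

Given $v\in\R^n$ and $r\ge r_*$, we apply Theorem~\ref{thm:MP} with
\begin{equation}\label{eq:Choice}
 \omega=\max(|v|,r),\qquad V=\gamma+3\omega^2,\qquad\sigma=r^2.
\end{equation}
Since $\eps^2/(\tau\sigma)=r_*^4/r^2\le r^2$, we have $\tilde V\ge\omega^2$. We measure residuals by
\[
 N(g)=N_{v,r}(g)=\big\|\bL^{-1}(0,|g|)\big\|_\infty.
\]
This is a norm, and it is monotone in $|g|$. By Theorem~\ref{thm:MP}, the solution of \eqref{eq:Lin} with $\hat g=0$ satisfies
\begin{equation}\label{eq:N}
 \|(p,y)\|_\infty\le N(g)\le r^{-2}\|g\|_\infty,\qquad
 \|e\|_\infty\le2N(g),\qquad\|\nu\|_\infty\le r^2N(g).
\end{equation}

The remainder in a Newton step has size $\omega e^2$, and $\omega/r$ can be arbitrarily large. The next lemma shows that $N$ is insensitive to this factor.

\begin{lem}\label{lem:Square}
Under \eqref{eq:Choice}, let $(e,\nu)$ and $(e',\nu')$ solve \eqref{eq:Lin} with right-hand sides $(0,g)$ and $(0,g')$. Then
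\[
 N(\omega^2ee')\le2N(g)N(g').
\]
\end{lem}
\begin{proof}
By \eqref{eq:Graph} we have $\bA(x^2)\le2x\bA x$ for every $x\in\R^n$. Together with \eqref{eq:Coop} this gives
\begin{align*}
 \tau\sigma\bA(p^2)+p^2-y^2&\le2p(y-p)+p^2-y^2=-e^2,\\
 \eps^2\bA(y^2)+\sigma y^2+\tilde V(y^2-p^2)&\le2yg-\sigma y^2-\tilde Ve^2.
\end{align*}
Hence $\bL(p^2,y^2)+(0,\omega^2e^2)\le2\|y\|_\infty(0,|g|)$. We apply $\bL^{-1}$, discard the nonnegative vector $(p^2,y^2)$ and use \eqref{eq:N} to obtain $N(\omega^2e^2)\le2N(g)^2$.

Every entry of $\bL^{-1}(0,\cdot)$ is a nonnegative linear functional. The Cauchy-Schwarz inequality therefore gives $N(\omega^2ee')^2\le N(\omega^2e^2)N(\omega^2(e')^2)$, which completes the proof.
\end{proof}

The norm $N$ changes with the iterate, and Lemma~\ref{lem:Square} also controls this change.

\begin{lem}\label{lem:Step}
Under \eqref{eq:Choice}, let $(e,\nu)$ solve \eqref{eq:Lin} with right-hand side $(0,g)$, where $N(g)\le r/40$. Then
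\begin{equation}\label{eq:Rem}
 N\big(\beta_r(v+e)-\beta_r(v)-\beta_r'(v)e\big)\le7N(g)^2/r.
\end{equation}
If $\max(\frac{599}{600}r,r_*)\le r'\le r$, then also
\begin{equation}\label{eq:NormChange}
 N_{v+e,r'}(x)\le\tfrac85N(x)\qquad\forall\,x\in\R^n.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:N} we have $\|e\|_\infty\le r/20$, so \eqref{eq:Taylor} applies. Since $\omega\le\omega^2/r$, the estimate \eqref{eq:Rem} follows from Lemma~\ref{lem:Square}.

The coefficient $V'$ associated with $(v+e,r')$ satisfies
\[
 |V'-V|\le7\omega|e|+3\big(r^2-(r')^2\big)\le7\omega^2|e|/r+r^2/100.
\]
Let $(e',\nu')$ solve \eqref{eq:Lin} with coefficient $V'$ and right-hand side $(0,|x|)$. It also solves \eqref{eq:Lin} with coefficient $V$ and right-hand side $(0,g')$, where $g'=|x|-(V'-V)e'$. By Lemma~\ref{lem:Square} and \eqref{eq:N},
\[
 N(g')\le N(x)+\frac{14}rN(g)N(g')+\frac{\|e'\|_\infty}{100}\le N(x)+0.37\,N(g').
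\]
Put $p=-\nu'/r^2$, $y=e'+p$ and $\lambda=(r/r')^2$, so that $\|(p,y)\|_\infty\le N(g')$. With $\sigma=(r')^2$, the variables of Theorem~\ref{thm:MP} are $(\lambda p,\,y+(\lambda-1)p)$. Their maximum norm is $N_{v+e,r'}(x)$, and therefore
\[
 N_{v+e,r'}(x)\le\lambda N(g')\le\frac{(600/599)^2}{0.63}N(x)\le\tfrac85N(x).\qedhere
\]
\end{proof}

Let $(u_j,z_j)$ be the solution of \eqref{eq:Prs} for $(r,s)=(r_j,s_j)$, and let $N_j=N_{\phi_j,r_j}$.

\begin{lem}\label{lem:Track}
We have $\|\phi_0\|_\infty\le\rho$, $(\phi_0,w_0)=(u_0,z_0)$ and, for all $j\ge0$,
\begin{equation}\label{eq:Track}
 N_j(g_j)\le\frac{r_j}{40},\qquad\|\phi_j-u_j\|_\infty\le\frac{r_j}{14},\qquad
 \|w_j-z_j\|_\infty\le\frac{r_j^3}{28}.
\end{equation}
\end{lem}
\begin{proof}
If $f=0$, then $\|\phi_0\|_\infty\le2\|b\|_\infty/r_0^2\le\rho$ by \eqref{eq:MP}. If $\gamma=0$, we apply Theorem~\ref{thm:MP} with the larger root $\sigma$ of $\sigma+r_*^4/\sigma=3r_0^2$. Then $\sigma\ge2r_0^2$ and $\tilde V=0$, and the two rows of \eqref{eq:Coop} give
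\[
 \|y\|_\infty\le\frac{\|b\|_\infty}{2r_0^2}+\frac{\|f\|_\infty}4,\qquad
 \|p\|_\infty\le\|y\|_\infty+\|f\|_\infty.
\]
Thus $\|\phi_0\|_\infty\le\|b\|_\infty/r_0^2+\frac32\|f\|_\infty\le\rho$. In both cases $\beta_{r_0}(\phi_0)=3r_0^2\phi_0$, so $g_0=0$ and $(\phi_0,w_0)=(u_0,z_0)$.

Suppose that $N_j(g_j)\le r_j/40$, and write $r=r_j$ and $e=\phi_{j+1}-\phi_j$. Then
\[
 g_{j+1}=\big[s_{j+1}-s_j+(\beta_r-\beta_{r_{j+1}})(\phi_{j+1})\big]
 -\big[\beta_r(\phi_j+e)-\beta_r(\phi_j)-\beta_r'(\phi_j)e\big].
\]
The level and the shift do not change in the same step. By \eqref{eq:Chi}, the first bracket is therefore at most $r^3/100$ in absolute value. Lemma~\ref{lem:Step} and \eqref{eq:N} give
\[
 N_{j+1}(g_{j+1})\le\frac85\Big(\frac1{100}+\frac7{1600}\Big)r=0.023\,r\le\frac{r_{j+1}}{40}.
\]
This proves the first estimate in \eqref{eq:Track}.

For the other two, continue Newton's iteration from $(\phi_j,w_j)$ with $(r_j,s_j)$ held fixed. By Lemma~\ref{lem:Step}, each step multiplies the current norm of the residual by at most $\frac85\cdot\frac7{40}=0.28$. The sum of these norms is thus at most $r_j/(40\cdot0.72)\le r_j/28$. By \eqref{eq:N} the iterates converge to a limit within the distances stated in \eqref{eq:Track}. The residuals tend to zero by \eqref{eq:Taylor}, so this limit is $(u_j,z_j)$.
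\end{proof}

\begin{thm}\label{thm:Main}
Assume \eqref{eq:Sign}. Let $\eps,\tau>0$ be arbitrary, let $(\phi,w)$ solve \eqref{eq:P}, and let $\rho$ and $r_0$ be given by \eqref{eq:Scales}. Then the iterates satisfy
\begin{alignat}{2}
 \|\phi_j-\phi\|&\le60\,\rho\,e^{-j/2000}&\qquad&\text{for }j\ge0,\label{eq:L2}\\
 |(\phi_j-\phi,w_j-w)|_E&\le9\,\rho\,r_0\,e^{-j/2000}&&\text{for }j\ge1.\label{eq:En}
\end{alignat}
Moreover, with $r_j=\max\big((\frac{599}{600})^jr_0,r_*\big)$,
\begin{equation}\label{eq:Max}
 \|\phi_j-\phi\|_\infty\le9r_j,\qquad\|w_j-w\|_\infty\le5r_j^3\qquad\text{for }j\ge0.
\end{equation}
\end{thm}
\begin{proof}
The difference of two solutions of \eqref{eq:Prs} with the same $r$ solves \eqref{eq:Lin} with $\hat g=0$ and with $g$ equal to the difference of the shifts. Here $V-\gamma\ge3r^2$ is a difference quotient of $\beta_r$. We apply this to $(u_j,z_j)$ and $(\phi,w)$, whose shifts differ by at most $4r_j^3$. Then \eqref{eq:MP} and \eqref{eq:Track} give \eqref{eq:Max}. For $j=0$ the shifts differ by at most $2r_0^3$, and we obtain
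\begin{equation}\label{eq:PhiBound}
 \|\phi\|_\infty\le\rho+4r_0.
\end{equation}

Next we note that every solution of \eqref{eq:Lin} with $\hat g=0$ satisfies
\begin{equation}\label{eq:Energy}
 |(e,\nu)|_E^2+\langle Ve,e\rangle=\langle g,e\rangle,\qquad
 |(e,\nu)|_E^2\ge2r_*^2\|e\|^2.
\end{equation}
The identity follows by testing with $e$. The inequality follows from $\|e\|^2=-\tau\langle\bA\nu,e\rangle$ and the Cauchy-Schwarz inequality. Let $\omega_j=\max(|\phi_j|,r_j)$ and
\[
 X_j=\|\omega_j(\phi_j-u_j)\|,\qquad D_j=\|s_j-\chi_{r_j}(\phi)\|/r_j,\qquad Y_j=D_j+X_j/8.
\]

The pair $(\phi_{j+1}-u_j,w_{j+1}-z_j)$ solves \eqref{eq:Lin} with $V=\gamma+3\omega_j^2$, $\hat g=0$ and
\[
 g=\beta_{r_j}(u_j)-\beta_{r_j}(\phi_j)-\beta_{r_j}'(\phi_j)(u_j-\phi_j).
\]
By \eqref{eq:Taylor} and \eqref{eq:Track} we have $|g|\le\frac14\omega_j^2|\phi_j-u_j|$. Hence \eqref{eq:Energy} yields
\begin{equation}\label{eq:NewtonL2}
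 \|\omega_j(\phi_{j+1}-u_j)\|\le X_j/12,\qquad
 |(\phi_{j+1}-u_j,w_{j+1}-z_j)|_E\le X_j/8.
\end{equation}
It also yields $|(u_j-\phi,z_j-w)|_E\le D_j$, and so
\begin{equation}\label{eq:EY}
 |(\phi_{j+1}-\phi,w_{j+1}-w)|_E\le Y_j.
\end{equation}

Let $J$ be the first index with $r_J=r_*$. Consider $j\ge J$ and write $r=r_*$. Both parts of \eqref{eq:Energy} together imply
\begin{equation}\label{eq:uj}
 \|u_j-\phi\|\le D_j/(5r).
\end{equation}
From \eqref{eq:Chi}, \eqref{eq:NewtonL2} and \eqref{eq:uj} we obtain
\[
 \|\chi_r(\phi_{j+1})-\chi_r(\phi)\|/r\le3r\|\phi_{j+1}-\phi\|\le\tfrac14X_j+\tfrac35D_j.
\]
Consequently
\begin{equation}\label{eq:D}
 D_{j+1}\le\big(1-\tfrac25\theta\big)D_j+\tfrac14\theta X_j,\qquad
 \|s_{j+1}-s_j\|/r\le\theta\big(\tfrac85D_j+\tfrac14X_j\big).
\end{equation}

Since $\|\phi_{j+1}-\phi_j\|_\infty\le r/20$, we have $\omega_{j+1}\le\frac{21}{20}\omega_j$, and both $u_j$ and $u_{j+1}$ are within $r/8$ of $\phi_{j+1}$. The difference quotient of $\beta_r$ between $u_j$ and $u_{j+1}$ is therefore at least $3(\frac89)^2\omega_{j+1}^2\ge2\omega_{j+1}^2$. By \eqref{eq:Energy},
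\[
 \|\omega_{j+1}(u_{j+1}-u_j)\|\le\|s_{j+1}-s_j\|/(2r).
\]
Together with \eqref{eq:NewtonL2} and \eqref{eq:D} this gives
\[
 X_{j+1}\le\tfrac1{11}X_j+\theta\big(\tfrac45D_j+\tfrac18X_j\big).
\]
Adding one eighth of this inequality to the first one in \eqref{eq:D}, we find
\begin{equation}\label{eq:Y}
 Y_{j+1}\le\big(1-\tfrac3{10}\theta\big)Y_j\le e^{-1/1400}Y_j\qquad\text{for }j\ge J.
\end{equation}
By \eqref{eq:uj} we also have $\|\phi_j-\phi\|\le8Y_j/r_*$ for $j\ge J$.

Suppose first that $J=0$, so that $r_0=r_*$ and $X_0=0$. Then $D_0\le3r_*\|\phi\|$, and \eqref{eq:uj} gives $\|\phi\|\le\rho+\frac35\|\phi\|$. Hence $Y_0\le\frac{15}2\rho r_*$, and \eqref{eq:L2}--\eqref{eq:En} follow from \eqref{eq:EY} and \eqref{eq:Y}.

Suppose now that $J\ge1$, so that $r_0=\rho$. By \eqref{eq:Max} and \eqref{eq:PhiBound} we have $\omega_j\le14\rho$. For $j\le J$ it follows from \eqref{eq:Track} that $X_j\le\rho r_j$, and from $s_j=0$ that $D_j\le2\rho r_j$. Thus
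\[
 Y_j\le3\rho r_j\quad\text{and}\quad r_j\le\tfrac{600}{599}\rho\,e^{-j/600}\qquad\text{for }j\le J.
\]
With \eqref{eq:EY} and \eqref{eq:Y} this proves \eqref{eq:En}. For $j\le J$ the estimate \eqref{eq:L2} follows from \eqref{eq:Max}. For $j\ge J$ we have the two bounds
\[
 \|\phi_j-\phi\|\le9r_*\le10\rho\,e^{-J/600},\qquad
 \|\phi_j-\phi\|\le24\rho\,e^{-(j-J)/1400}.
\]
Their geometric mean with weights $0.3$ and $0.7$ gives \eqref{eq:L2}.
\end{proof}

\begin{rem}\label{rem:Adaptive}
The numerical constants are worst case values that have not been optimized, and the prescribed steps are very short. However $N_j(g_j)$ can be computed by one more solve with the matrix of step 2. One may therefore try any smaller level $r_{j+1}\ge r_*$ and accept it when $N_{j+1}(g_{j+1})\le r_{j+1}/40$. The proof of \eqref{eq:L2}--\eqref{eq:En} is unchanged.
\end{rem}

\begin{rem}\label{rem:Comparison}
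Theorem~\ref{thm:MP} with $\sigma=\eps\tau^{-1/2}$ is also a nonlinear comparison principle. Replace the cube in \eqref{eq:P} by any function whose difference quotients are at least $2\eps\tau^{-1/2}$. If $(\phi,w)$ and $(\phi',w')$ are solutions for the data $(f,b)$ and $(f,b')$, then $\|w-w'\|_\infty\le\|b-b'\|_\infty$, and $b\le b'$ implies $w\ge w'$.
\end{rem}

\section{Exact Integration and General Meshes}\label{sec:Exact}
We now drop both mass lumping and the condition \eqref{eq:Sign}. They reappear only in auxiliary problems.

\begin{thm}\label{thm:Exact}
Consider \eqref{eq:Scheme} with exact integration on a quasi-uniform family of meshes. Let $0<h,\tau,\eps\le1$, $0<\delta\le\frac12$, $\Lambda=(h\tau\delta)^{-1}$ and $\|\phi_h^{m-1}\|_{L^\infty}\le B$. A function $v\in\phi_h^{m-1}+\Soh$ with $\|v-\phi_h^m\|_{L^4}\le\delta$ can be computed by solving at most $C\ln^2\Lambda$ sparse systems of the form \eqref{eq:Lin} and at most $C\ln\Lambda$ discrete Neumann problems. The constant $C$ depends only on $\Omega$, $B$ and the quasi-uniformity of the meshes.
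\end{thm}
\begin{proof}
Define $\tilde\bK$ by $x^t\tilde\bK x=h^{d-2}\sum(x_i-x_k)^2$, where the sum runs over the edges of $\mathcal T_h$. This matrix satisfies \eqref{eq:Sign} and is spectrally equivalent to the stiffness matrix. Let $\bM$ still denote the lumped mass matrix. Given $v\in\phi_h^{m-1}+\Soh$, let $\bM(i,i)\gamma_i$ be the integral of $v^2$ over the elements that contain the node $i$. For $x\in\Soh$ put
\[
 Q(x)=\frac{\eps^2}2x^t\tilde\bK x+\frac1{2\tau}\sup_\psi\frac{(x^t\bM\psi)^2}{\psi^t\tilde\bK\psi}
 +\sum_i\bM(i,i)\Big(\frac{\gamma_ix_i^2}2+\frac{x_i^4}4\Big),
\]
where the supremum is over nonconstant $\psi$. We claim that
\begin{equation}\label{eq:Equiv}
 C_1^{-1}Q(x)\le\Phi(v+x)-\Phi(v)-\Phi'(v)x\le C_1Q(x),
\end{equation}
with $C_1\ge1$ depending only on the quasi-uniformity.

The gradient terms are equivalent. For the dual norms we use the standard estimate
\begin{equation}\label{eq:Lump}
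 |(x,\psi)-x^t\bM\psi|\le Ch\|x\|_{L^2}\|\nabla\psi\|_{L^2}.
\end{equation}
The choice $\psi=x$ and an inverse inequality show that $h\|x\|_{L^2}$ is bounded by a multiple of either dual norm. So the two dual norms are equivalent. The remaining term in the middle of \eqref{eq:Equiv} is the integral of $\frac32v^2x^2+vx^3+\frac14x^4$, which is pointwise comparable to $v^2x^2+x^4$. On each element $T$, scaling and compactness show that $\int_Tv^2x^2$ is comparable to $(\int_Tv^2)\sum_{i\in T}x_i^2$, and that $\int_Tx^4$ is comparable to $|T|\sum_{i\in T}x_i^4$. This proves \eqref{eq:Equiv}.

Let $H(x)=\Phi'(v)x+C_1Q(x)$, $t=C_1^{-2}$ and $x_*=\phi_h^m-v$. Since $Q(tx_*)\le t^2Q(x_*)$, we deduce from \eqref{eq:Equiv} that
\[
 \min H\le H(tx_*)\le-t\big(\Phi(v)-\Phi(\phi_h^m)\big).
\]
If $H(x)\le\min H+\vartheta$, it follows that
\begin{equation}\label{eq:Outer}
 \Phi(v+x)-\Phi(\phi_h^m)\le(1-t)\big(\Phi(v)-\Phi(\phi_h^m)\big)+\vartheta.
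\end{equation}
We start from $v=\phi_h^{m-1}$, for which $\Phi(v)-\Phi(\phi_h^m)\le Ch^{-2}$, and repeatedly replace $v$ by $v+x$. We take $\vartheta$ to be a small fixed multiple of $\delta^4$. Since $\Phi(v)-\Phi(\phi_h^m)\ge c\|v-\phi_h^m\|_{L^4}^4$, at most $C\ln\Lambda$ such steps are needed. Each evaluation of $\Phi'(v)$ requires one Neumann solve.

The minimizer of $H$ on $\Soh$ solves \eqref{eq:P} with $\bA=\bM^{-1}\tilde\bK$, $f=0$, and $\bM b$ representing $-\Phi'(v)/C_1$. By \eqref{eq:Outer} we have $\Phi(v)\le Ch^{-2}$ throughout. Inverse inequalities then bound $v$, $\gamma$, $b$ and all coefficients of the quartic polynomial $H$ by $C\Lambda^C$. The iterates of Section~\ref{sec:Solver} belong to $\Soh$. By \eqref{eq:L2} and Lemma~\ref{lem:Track}, they and their limit are also bounded by $C\Lambda^C$, and they achieve $H(x)\le\min H+\vartheta$ after $C\ln\Lambda$ steps.
\end{proof}

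\section{A Lower Bound for Newton's Iteration}\label{sec:Lower}
In this section $(\cdot,\cdot)_*$ is either of the two inner products, and $\phi_j$ denotes the iterates of the damped Newton method for \eqref{eq:Scheme}. Starting from $\phi_0=\phi_h^{m-1}$, one finds $(\tilde\phi,\tilde w)\in S_h\times S_h$ satisfying \eqref{eq:SchemeA} and
\begin{equation}\label{eq:Newton}
 \eps^2a(\tilde\phi,\psi)+(3\phi_j^2\tilde\phi-2\phi_j^3-\tilde w,\psi)_*=(\phi_h^{m-1},\psi)_*
 \qquad\forall\,\psi\in S_h,
\end{equation}
and sets $\phi_{j+1}=\phi_j+\alpha_j(\tilde\phi-\phi_j)$. The iteration in \cite{BDS} has $\alpha_j=1$.

We will show that the iterates enter a region where the data vanish by a distance of only $O(\eps^{1/2}|\ln\eps|)$ per step, whereas the solution can reach a distance of order one into that region.

\begin{thm}\label{thm:Lower}
Fix $\tau>0$ and a quasi-uniform family of meshes. There exist $c,\eps_0>0$ with the following property. For $0<h\le\eps\le\eps_0$ there is $\phi_h^{m-1}\in\Soh$, with $|\phi_h^{m-1}|\le1$ and $|\nabla\phi_h^{m-1}|\le1/c$, such that for every choice of $\alpha_j\in[0,1]$
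\[
 \|\phi_j-\phi_h^m\|_{L^2}\ge c\qquad\text{for }0\le j\le c\,\eps^{-1/2}/|\ln\eps|.
\]
\end{thm}
\begin{proof}
Constants may depend on $\tau$, but not on $\eps$, $h$, $j$ or the step lengths.

\smallskip\noindent{\it Step 1: the data.}
For $F\in L^2(\Omega)$ with zero mean, let $\phi_F$ minimize
\[
 \Phi_0(v)=\frac14\|v\|_{L^4}^4+\frac1{2\tau}\|v-F\|_{-1}^2-(F,v)
\]
over $v\in L^4(\Omega)$ with zero mean, where $\|\cdot\|_{-1}$ is dual to $\|\nabla\cdot\|_{L^2}$. Then $w=\phi_F^3-F$ belongs to $H^2_{\rm loc}(\Omega)$ and satisfies $\tau\Delta w=\phi_F-F$. The uniform monotonicity of the cube gives $\|\phi_F-\phi_{F'}\|_{L^4}^3\le C\|F-F'\|_{L^2}$.

Take two disjoint closed balls $B_\pm\subset\Omega$ of equal radius, and let $F=\pm\frac12$ on $B_\pm$ and $F=0$ elsewhere. Suppose that $\phi_F$ vanishes outside $B_+\cup B_-$. Then so does $w$, and the traces of $w$ and $\nabla w$ on $\partial B_+$ are zero. On $B_+$ we have $w+\frac38=\phi_F^3-\frac18$, and integration by parts gives
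\[
 -\tau\int_{B_+}|\nabla w|^2dx=\int_{B_+}\big(\phi_F-\tfrac12\big)\big(\phi_F^3-\tfrac18\big)dx\ge0.
\]
Hence $w=-\frac38$ on $B_+$, which contradicts the zero trace.

So there is a ball $B(x_0,3R_0)\subset\Omega$, at a positive distance from $B_\pm$, such that $\phi_F$ does not vanish identically on $B'=B(x_0,R_0)$. We replace $F$ by a close mollification, which preserves this property and vanishes on $B(x_0,3R_0)$. Let $\phi_h^{m-1}=I_h(F-c_hF_1)$, where $F_1$ is a fixed smooth bump supported in $B_+$ and $c_h\to0$ is chosen to make the mean zero. For small $h$ this function has the stated bounds and vanishes on $B(x_0,2R_0)$.

As $\eps,h\to0$, the solutions $\phi_h^m$ converge weakly in $L^4(\Omega)$ to $\phi_F$. Indeed, they are bounded because $\Phi(\phi_h^m)\le\Phi(0)\le C$. Every weak limit $v$ satisfies $\Phi_0(v)\le\liminf\Phi(\phi_h^m)$. This follows from $(v_h^4,1)_*\ge\|v_h\|_{L^4}^4$ and \eqref{eq:Lump}, with interpolants of smooth functions as test functions in the dual norm. Conversely, for smooth $v$ with zero mean, the interpolants $v_h$ with their means removed satisfy $\limsup\Phi(v_h)\le\Phi_0(v)$. Thus every weak limit minimizes $\Phi_0$. By weak lower semicontinuity there is $c_0>0$ such that, for small $\eps$,
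\begin{equation}\label{eq:NonZero}
 \|\phi_h^m\|_{L^2(B')}\ge c_0.
\end{equation}

\smallskip\noindent{\it Step 2: a bound for the iterates.}
By \eqref{eq:Newton}, the function $\tilde\phi$ minimizes
\[
 G(v)+\tfrac32\big(\phi_j^2,(v-\tfrac23\phi_j)^2\big)_*
\]
over $\Soh$. Since $G$ is convex, $G(\tilde\phi)\le G(\frac23\phi_j)\le\max(G(\phi_j),G(0))$. By induction, $G(\tilde\phi)$ and $G(\phi_j)$ are at most $\max(G(\phi_0),G(0))\le C$ for all $j$.

We have $|(\phi_h^{m-1},v)_*|\le C\|v\|_{-1,*}$ and $\tau\|\nabla\tilde w\|_{L^2}=\|\tilde\phi-\phi_h^{m-1}\|_{-1,*}$. Therefore
\[
 \eps\|\phi_j\|_{H^1}+\eps\|\tilde\phi\|_{H^1}+\|\nabla\tilde w\|_{L^2}\le C.
\]
Taking $\psi=1$ in \eqref{eq:Newton} bounds the mean of $\tilde w$, and so $\|\tilde w\|_{H^1}\le C\eps^{-3}$.

\smallskip\noindent{\it Step 3: the speed of propagation.}
Let $\ell=(\eps^2\tau)^{1/4}$ and $R=2R_0/\ell$. In the variable $(x-x_0)/\ell$ we write $\phi_j=r_*U_j$, $\tilde\phi=r_*U$ and $\tilde w=r_*^3Z$, and we denote by $B_t$ the ball of radius $t$ about the origin. The rescaled elements have diameter at most $1$ for small $\eps$. For finite element functions $\nu,\psi$ supported in $B_R$, the rescaled equations are
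\begin{equation}\label{eq:Rescaled}
 (U,\nu)_*+a(Z,\nu)=0,\qquad a(U,\psi)-(Z,\psi)_*=(2U_j^3-3U_j^2U,\psi)_*.
\end{equation}
Put $P(t)=\|U\|_{H^1(B_t)}^2+\|Z\|_{H^1(B_t)}^2$. By Step 2, $P(R)\le C\eps^{-C}$.

Suppose that $t\ge0$, $t+3\le R$ and $\|U_j\|_{H^1(B_{t+3})}\le\eta\le1$. Let $\zeta$ be a $1$-Lipschitz cutoff that equals $1$ on $B_{t+1}$ and $0$ outside $B_{t+2}$. We add the equations \eqref{eq:Rescaled} with
\[
 \nu=I_h\big(\zeta(U+Z)\big),\qquad\psi=I_h\big(\zeta(U-Z)\big).
\]
On the elements where $\zeta=1$ the mixed terms cancel. These elements cover $B_t$ and contribute at least $P(t)$ to the left-hand side. The other contributing elements lie in $B_{t+3}\setminus B_t$. On each element, the $H^1$ and $L^4$ norms of $\nu$ and $\psi$ are bounded by a constant times those of $U$ and $Z$. Finally the embedding of $H^1$ in $L^4$ is uniform for balls of radius at least $1$. We obtain
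\[
 P(t)\le C_2\big[P(t+3)-P(t)+\eta^2P(t+3)+\eta^3P(t+3)^{1/2}\big].
\]
Since $\eta^3P^{1/2}\le\eta P+\eta^5$, this implies
\begin{equation}\label{eq:Hole}
 P(t)\le\kappa P(t+3)+\eta^5,\qquad\kappa=\frac{C_2(1+2\eta)}{1+C_2}.
\end{equation}

Fix $\eta$ so small that $\kappa<1$ and $\eta^5/(1-\kappa)\le\eta^2/2$. Choose an integer $k\le C|\ln\eps|$, independent of $j$, such that $\kappa^kP(R)\le\eta^2/2$. If $t+3k\le R$ and $\|U_j\|_{H^1(B_{t+3k})}\le\eta$, then $k$ applications of \eqref{eq:Hole} give $P(t)\le\eta^2$. Since $U_{j+1}$ is a convex combination of $U_j$ and $U$, we conclude that $\|U_{j+1}\|_{H^1(B_t)}\le\eta$.

Now $U_0=0$ on $B_R$. By induction, $\|U_j\|_{H^1(B_{R/2})}\le\eta$ for $j\le R/(6k)$. For these $j$ we have $\|\phi_j\|_{L^2(B')}\le\eta r_*\ell^{d/2}\le c_0/2$ when $\eps$ is small. The theorem follows from \eqref{eq:NonZero}, because $R/(6k)\ge c\,\eps^{-1/2}/|\ln\eps|$.
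\end{proof}

\begin{rem}\label{rem:Experiments}
Theorem~\ref{thm:Lower} is a worst case result for large $\tau/\eps^2$, and its data contain an unseparated region. It does not conflict with the single Newton step reported in \cite{BDS}, whose tables all have $(\tau/\eps^2)^{1/4}<4$. Under the assumptions of Theorem~\ref{thm:Main}, the iteration of Section~\ref{sec:Solver} reaches any fixed accuracy for the same data in a number of steps independent of $\eps$ and $h$.
\end{rem}

\section{Concluding Remarks}\label{sec:Conclusions}
Damping does not make Newton's iteration for the convex splitting scheme robust with respect to the interfacial width, even when the linear systems are solved exactly. Continuation in a floor for the coefficient $\phi^2$ does. For mass-lumped schemes satisfying \eqref{eq:Sign}, it solves the nonlinear system with an absolute number of linear solves per digit of accuracy.

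We have not analyzed the cost of the linear solves, and we report no numerical experiments. The maximum norm estimate \eqref{eq:Max} stops at the level $(\eps^2/\tau)^{1/4}$, below which uniform convergence is proved only in the norms of \eqref{eq:L2}--\eqref{eq:En}. We do not know whether the logarithms of $h$ and $\tau$ in Theorem~\ref{thm:Exact} can be removed. Finally, Theorem~\ref{thm:MP} requires the same matrix $\bA$ in both equations, so variable mobilities are not covered.

\begin{thebibliography}{99}

\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In {\em Proc. 30th ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. {\em Electron. J. Stat.}, 4:384--414, 2010.

\bibitem{BSB} J.~Bosch, M.~Stoll, and P.~Benner. Fast solution of Cahn-Hilliard variational inequalities using implicit time discretization and finite elements. {\em J. Comput. Phys.}, 262:38--57, 2014.

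\bibitem{Boy} P.~Boyanova, M.~Do-Quang, and M.~Neytcheva. Efficient preconditioners for large scale binary Cahn-Hilliard models. {\em Comput. Methods Appl. Math.}, 12:1--22, 2012.

\bibitem{BDS} S.C. Brenner, A.E. Diegel, and L.-Y. Sung. A robust solver for a mixed finite element method for the Cahn-Hilliard equation. {\em J. Sci. Comput.}, 77:1234--1249, 2018.

\bibitem{BDS2} S.C. Brenner, A.E. Diegel, and L.-Y. Sung. A robust solver for a second order mixed finite element method for the Cahn-Hilliard equation. arXiv:1811.03430, 2018.

\bibitem{CH} J.W. Cahn and J.E. Hilliard. Free energy of a nonuniform system. I. Interfacial free energy. {\em J. Chem. Phys.}, 28:258--267, 1958.

\bibitem{CMTV} M.B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In {\em Proc. 58th IEEE Symposium on Foundations of Computer Science}, 2017.

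\bibitem{dFM} D.G. de~Figueiredo and E.~Mitidieri. A maximum principle for an elliptic system and applications to semilinear problems. {\em SIAM J. Math. Anal.}, 17:836--849, 1986.

\bibitem{DFW} A.E. Diegel, X.~Feng, and S.M. Wise. Analysis of a mixed finite element method for a Cahn-Hilliard-Darcy-Stokes system. {\em SIAM J. Numer. Anal.}, 53:127--152, 2015.

\bibitem{DFTW} L.~Diening, M.~Fornasier, R.~Tomasi, and M.~Wank. A relaxed Ka\v canov iteration for the $p$-Poisson problem. {\em Numer. Math.}, 145:1--34, 2020.

\bibitem{Eyre} D.~Eyre. Unconditionally gradient stable time marching the Cahn-Hilliard equation. In {\em Computational and Mathematical Models of Microstructural Evolution}. Materials Research Society, 1998.

\bibitem{FSWW} W.~Feng, A.J. Salgado, C.~Wang, and S.M. Wise. Preconditioned steepest descent methods for some nonlinear elliptic equations involving $p$-Laplacian terms. {\em J. Comput. Phys.}, 334:45--67, 2017.

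\bibitem{GK} C.~Gr\"aser and R.~Kornhuber. Nonsmooth Newton methods for set-valued saddle point problems. {\em SIAM J. Numer. Anal.}, 47:1251--1273, 2009.

\bibitem{JL} P.~Jiang and T.~Lu. Mesh-uniform linear convergence of a secant-based ADMM for convex splitting schemes of gradient flows. arXiv:2611.38635, 2026.

\bibitem{KW} D.~Kay and R.~Welford. A multigrid finite element solver for the Cahn-Hilliard equation. {\em J. Comput. Phys.}, 212:288--304, 2006.

\bibitem{Kaz} N.~Kazamaki. {\em Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem{KKL} J.~Kim, K.~Kang, and J.~Lowengrub. Conservative multigrid methods for Cahn-Hilliard fluids. {\em J. Comput. Phys.}, 193:511--543, 2004.

\bibitem{MM} G.~Mancini and E.~Mitidieri. Positive solutions of some coercive-anticoercive elliptic systems. {\em Ann. Fac. Sci. Toulouse Math.}, 8:257--292, 1986/87.

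\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\end{thebibliography}
\end{document}
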